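\documentclass[11pt,letterpaper]{article}

\usepackage[scale=0.8,centering]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm}
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=0pt,itemindent=20pt}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\mm}{\bm{m}}
\newcommand{\one}{\bm{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\expect}{\mathsf{E}}
\DeclareMathOperator{\prob}{Prob}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{The Worst-Case Price of Sparse Estimates\\ for Deterministic Online
Learning in a Union of Subspaces}
\author{Claude}
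\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown $s$-sparse vector in the unit ball of $\Real^L$ is observed
through a stream of hyperslabs that contain it. At each step, a learner pays
the squared distance from its estimate to the next hyperslab. Slavakis,
Kopsinis, Theodoridis and McLaughlin showed that projections with generalized
thresholding have $K$-sparse cluster points and total loss at most $1$,
provided that the $K$ largest entries of every estimate cover the true
support. We ask what any deterministic learner can guarantee without this
proviso. First, if its estimates approach the $K$-sparse vectors, even along a
subsequence, then its worst-case loss is at least $(R-1)/(sK)$, where
$R=\binom Ls/\binom Ks$. Second, this is tight: up to factors polynomial in
$s$ and $\ln L$, the optimal loss is $1+R/K$, and for noiseless data it is
$1+L/K^2$. Third, for fixed $s$ and $K=\lceil L^\kappa\rceil$, the optimal
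loss tends to infinity if $\kappa<s/(s+1)$ and to $1$ if $\kappa>s/(s+1)$. For
noiseless data the critical exponent is $1/2$ for every fixed $s$. The upper
bounds rest on a centerpoint theorem for sparse vectors; no claim of
computational efficiency is made for them.
\end{abstract}

\section{Introduction}\label{sec:intro}

In set theoretic online learning, each measurement of an unknown
$\ba_*\in\Real^L$ is turned into a hyperslab $S_n$ containing $\ba_*$. One
attraction of this approach is that its guarantees need no model for the
inputs. Starting from $\ba_0=\bm 0$ and projecting onto each hyperslab in turn
gives
\begin{equation}\label{eq:energy}
\sum_{n\ge0}d^2(\ba_n,S_n)\le\norm{\ba_*}^2
\end{equation}
in every dimension and for every stream. Inequalities of this type underlie
the adaptive projected subgradient method \cite{YO} and the worst-case theory
of LMS filters \cite{CLW,HSK}.

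Slavakis, Kopsinis, Theodoridis and McLaughlin \cite{SKTM} carried this theory
over to a non-convex constraint. Their \textit{Adaptive Projection-based
Generalized Thresholding (APGT)} follows each projection step by a mapping
that keeps the $K$ largest entries and shrinks the others. Their Theorem~1
gives a bound of the form \eqref{eq:energy}, and shows that the estimates have
cluster points, all of them $K$-sparse. Its hypothesis, however, concerns the
orbit: the coordinate subspaces selected by the algorithm must share a point
with the active hyperslabs. Their experiments also show that, for short
windows, it can help to take $K$ larger than the true sparsity $s$. It is
natural to hope that a generous $K$, a better thresholding rule, or a longer
memory makes the hypothesis unnecessary.

This paper determines how far that hope can be realized by deterministic
methods. Let $\norm{\ba_*}\le1$ and put
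\begin{equation}\label{eq:R}
R\coloneqq\binom Ls\Big/\binom Ks\ \ge\ (L/K)^s .
\end{equation}
Our first result is a lower bound. Any deterministic learner that always has a
$K$-sparse cluster point can be forced to make the sum in \eqref{eq:energy} as
large as $(R-1)/(sK)$, up to an arbitrarily small error. The number $R$ is, up
to a logarithm of $\binom Ls$, the number of subspaces that an exhaustive
search has to try.

The second result, which takes most of the work, is that this bound is the
right one. In particular, the gain $1/K$ over exhaustive search can really be
achieved. For all $s\le K<L$, the optimal worst-case loss is
\[
1+\frac RK\quad\text{for hyperslabs},\qquad
1+\frac L{K^2}\quad\text{for hyperplanes},
\]
up to factors polynomial in $s$ and $\ln L$.

The third result concerns the constant in \eqref{eq:energy}. Fix $s$. Once $K$
exceeds $L^{s/(s+1)}$ by a sufficiently large power of $\ln L$, there is a
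learner whose estimates are all exactly $K$-sparse and which satisfies
\eqref{eq:energy} up to an additive $o(1)$. For noiseless data the same
happens at $L^{1/2}$. Thus the necessary over-estimation of the sparsity is a
power of the ambient dimension, and for $s\ge2$ bounded noise changes the
power.

Section~\ref{sec:problem} states the problem and discusses earlier work.
Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:upper}
presents sparse centerpoints and the learner built on them, and
Section~\ref{sec:scope} examines the scope of the results. The proofs of the
three theorems are in Apps.~\ref{app:lower}--\ref{app:upper}.

\section{Problem Statement and Related Work}\label{sec:problem}

Throughout, $1\le s\le K<L$ are integers, $\lambda\coloneqq\ln(eL)$, and $C$
denotes an absolute positive constant that may change between occurrences. The
norm $\norm\cdot$ is Euclidean, $\Ball$ is its closed unit ball, and
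$d(\cdot,S)$ is the distance to a set $S$. A \textit{$K$-set} is a subset of
$\{1,\dots,L\}$ with $K$ elements. For an index set $J$, let $\one_J$ be its
indicator vector and $M_J$ the subspace of vectors supported in $J$. The
all-ones vector is $\one$. Put
\[
\Sigma_K\coloneqq\bigcup_{|J|=K}M_J,\qquad V\coloneqq\Sigma_s\cap\Ball .
\]

A datum $(\bu_n,y_n,\epsilon_n)$, with $\bu_n\ne\bm0$ and $\epsilon_n\ge0$,
defines the hyperslab
\[
S_n\coloneqq\{\ba\in\Real^L:\ |\bu_n^\top\ba-y_n|\le\epsilon_n\},
\]
whose \textit{width} is $2\epsilon_n/\norm{\bu_n}$. A stream $(S_n)_{n\ge0}$
is \textit{consistent} if some $\ba_*\in V$ belongs to every $S_n$. This is
the linear model with noise bounded by $\epsilon_n$. The stream is
\textit{noiseless} if every $S_n$ is a hyperplane.

\begin{definition}[Learners and their loss]\label{def:learner}
A \textit{learner} is a deterministic rule that produces $\ba_n\in\Real^L$
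from the data with indices smaller than $n$. It may depend on $s,K,L$, and its
memory and running time are unrestricted. Its \textit{loss} on a stream is
$\sum_{n\ge0}d^2(\ba_n,S_n)$. It is \textit{asymptotically $K$-sparse} on a
class of streams if $\liminf_n d(\ba_n,\Sigma_K)=0$ on each stream of the
class.
\end{definition}

\begin{definition}[The optimal loss]\label{def:gamma}
For $\omega\in[0,\infty]$, consider the consistent streams whose hyperslabs
all have width at most $\omega$. Let $\Gamma_\omega$ be the infimum, over
learners that are asymptotically $K$-sparse on this class, of the supremum of
the loss over the class.
\end{definition}

Thus $\Gamma_0$ refers to noiseless data and $\Gamma_\infty$ to arbitrary
hyperslabs. One $K$-sparse cluster point on each stream suffices for
asymptotic sparsity. To compare with \cite{SKTM}, run APGT from $\bm0$, with
window length $q$ and relaxation margin $\varepsilon'\in(0,1]$, on a
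consistent stream. Suppose that the indices of the $K$ largest entries of
every $\ba_n$ include $\supp(\ba_*)$. Then \cite[Thm.~1]{SKTM} provides
$K$-sparse cluster points and bounds the loss by
$q\norm{\ba_*}^2/(\varepsilon')^2$, which is \eqref{eq:energy} for
$q=\varepsilon'=1$. The number $\Gamma_\infty$ is the best bound that can
replace this one when the supposition is dropped and the algorithm may be
changed at will.

Other guarantees for hard thresholding rely on well-conditioned data. This is
so for batch methods with an over-estimated sparsity level \cite{JTK}, for
Kaczmarz methods with random sensing matrices \cite{JN}, and for the recent
online method of \cite{YS}. On the negative side, \cite{ZL} shows that
thresholding after every stochastic step can lock in a wrong support, which is
a statement about one algorithm. For arbitrary streams, the sparsity regret
bounds of \cite{Ger} allow dense estimates. In online sparse linear regression
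\cite{FKK,Cao}, the learner sees only a few entries of each input. Here it
sees all the data, and the only difficulty is that its estimates must become
sparse.

The closest work in spirit is on online classification with a restricted
hypothesis class. Our lower bound adapts Angluin's method of answering each
hypothesis with a counterexample that eliminates few targets \cite{Ang}.
Hanneke, Livni and Moran \cite{HLM} nearly characterize the optimal number of
mistakes in that setting, and show that votes of boundedly many concepts are
optimal up to a constant. These results count mistakes, or errors above a
fixed margin. In our problem the critical errors shrink with $K$, and their
sizes have to be summed over an infinite horizon. For the same reason it is
not enough to sparsify a dense estimate by Maurey's method \cite{Pis}: the
resulting bound charges an error in every round. To our knowledge, neither
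$\Gamma_\infty$ nor $\Gamma_0$ has been determined before, even at the level
of exponents.

\section{Lower Bounds for Every Deterministic Learner}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}\mbox{}
\begin{enumerate}
\item\label{it:slab} $\Gamma_\infty\ge\dfrac{R-1}{sK}$.
\item\label{it:thin} If $s\ge2$ and $\omega>0$, then
$\Gamma_\omega\ge(R-1)\min\Bigl\{\dfrac1{sK},\dfrac{\omega^2}{(s-1)^2}\Bigr\}$.
\item\label{it:plane} For every $\omega\in[0,\infty]$,
$\Gamma_\omega\ge\max\Bigl\{1,\dfrac{L-K}{K^2}\Bigr\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
See App.~\ref{app:lower}.
\end{proof}

The construction repeats one measurement, of the sum of the entries, until the
learner has nearly committed itself to some subspace $M_J$. It then reveals
that the true support is not contained in $J$. The tolerance $\epsilon_n$ is
constant, and for item~\ref{it:slab} the inputs have entries in $\{0,1\}$.
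Item~\ref{it:thin} shows that the combinatorial factor $R$ is present at every
positive noise level: thin hyperslabs reduce the bound only through the square
of their width.

\section{Sparse Centerpoints and a Matching Learner}\label{sec:upper}

All measures below are finitely supported probability measures on $V$. For
such a measure $\mu$, write $\mu(f)$ for the average of a function $f$ and
$\bar\mu$ for the mean vector.

Suppose that $\mu$ weighs the vectors that are still compatible with the data.
Its mean is a good estimate, because a hyperslab far from $\bar\mu$ must
exclude much of the weight. This is the principle of the dimension-free
centerpoint theorem \cite[Thm.~7.1]{ABMT}. But $\bar\mu$ is usually dense. We
need a sparse substitute whose additional error is also paid for by excluded
weight, however small that error is.

\begin{theorem}[Sparse centerpoints]\label{thm:center}
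Let $\mu$ be a finitely supported probability measure on $V$. In each of the
two cases below, there is a $K$-sparse convex combination $\ba$ of the atoms
of $\mu$ such that
\begin{equation}\label{eq:center}
d(\ba,S)\le d(\bar\mu,S)+\sqrt{\tau\,\mu(\ell_S)}
\end{equation}
holds simultaneously for all the indicated sets $S$.
\begin{enumerate}
\item\label{it:cslab} $S$ ranges over the hyperslabs that meet $\Ball$, and
\[
\ell_S\coloneqq\min\{1,L\,d^2(\cdot,S)\},\qquad
\tau\coloneqq C(x+x^{1/2}),\qquad x\coloneqq s^3\lambda^2R/K .
\]
\item\label{it:cplane} $\mu$ has at most $L^s$ atoms, $S$ ranges over the
hyperplanes that meet $\Ball$, $\ell_S$ is the indicator function of the
complement of $S$, and
\[
\tau\coloneqq C(x_0+x_0^{1/3}),\qquad x_0\coloneqq s^4\lambda^3L/K^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See App.~\ref{app:center}.
\end{proof}

In both cases $\ba$ is the mean of a second measure that lives on a single
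$M_J$. The proof balances two quantities. The squared displacement of the mean
is about $1/K$. The weight that the new measure gives to excluded atoms is
larger than that given by $\mu$ by a factor of at most about $R$ for
hyperslabs, and about $L/K$ for hyperplanes. The products are $R/K$ and
$L/K^2$.

The learner chooses $\mu$ by combining minimum-norm estimation with the
entropy weighting familiar from prediction with expert advice \cite{LW}.

\begin{algo}[The sparse centerpoint learner]\label{algo}
Put $X_0\coloneqq\Real^L$ and $X_n\coloneqq\bigcap_{i<n}S_i$. There are two
versions, with different index sets $\W$ and penalties $\phi_{w,n}$.
\begin{itemize}
\item \textit{General version.} For each $s$-set $T$, fix an $L^{-1/2}$-net of
$M_T\cap\Ball$ with at most $(3\sqrt L)^s$ points. An index is a pair
$w=(T,\bm c)$ with $\bm c$ in that net, and
$\phi_{w,n}(\bv)\coloneqq L\norm{\bv-\bm c}^2$. Take $\tau$ and $\ell_S$ from
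Thm.~\ref{thm:center}.\ref{it:cslab}.
\item \textit{Noiseless version.} An index is an $s$-set $w=T$, and
$\phi_{w,n}$ is the constant $s-\dim(M_T\cap X_n)$. Take $\tau$ and $\ell_S$
from Thm.~\ref{thm:center}.\ref{it:cplane}.
\end{itemize}
Let $h\coloneqq s+\ln|\W|$ and $\beta\coloneqq\sqrt{2\tau/h}$. At time $n$, do
the following.
\begin{enumerate}
\item Call $w$ \textit{alive} if $Y_{w,n}\coloneqq M_T\cap\Ball\cap X_n$ is
nonempty. On a consistent stream some index is always alive.
\item Over probability vectors $(\pi_w)$ on the alive indices and points
$\bv_w\in Y_{w,n}$, find a minimizer in
\begin{equation}\label{eq:Phi}
\Phi_n\coloneqq\min\Bigl\{\Bigl\|\sum_w\pi_w\bv_w\Bigr\|^2
+\beta\sum_w\pi_w\bigl[\phi_{w,n}(\bv_w)+\ln(|\W|\pi_w)\bigr]\Bigr\}.
\end{equation}
Here $0\ln0=0$, and the minimum exists by compactness. Let $\mu_n$ give weight
$\pi_w$ to $\bv_w$.
\item Output the point $\ba_n$ that Thm.~\ref{thm:center} provides for
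$\mu_n$.
\end{enumerate}
All choices are made by a fixed rule, so the learner is deterministic.
\end{algo}

\begin{theorem}[Upper bounds]\label{thm:upper}
Put $\Delta\coloneqq s^5\lambda^4R/K$ and
$\Delta_0\coloneqq s^7\lambda^6L/K^2$. Consider a stream consistent with
$\ba_*\in V$.
\begin{enumerate}
\item The general version of Alg.~\ref{algo} satisfies
\[
\sum_{n\ge0}d^2(\ba_n,S_n)\le\norm{\ba_*}^2+C(\Delta^{1/4}+\Delta).
\]
\item If the stream is noiseless, then the noiseless version satisfies
\[
\sum_{n\ge0}d^2(\ba_n,S_n)\le\norm{\ba_*}^2+C(\Delta_0^{1/6}+\Delta_0).
\]
\end{enumerate}
In both cases $\ba_n\in\Sigma_K\cap\Ball\cap X_n$ for every $n$.
\end{theorem}

\begin{proof}
See App.~\ref{app:upper}.
\end{proof}

The lower bounds ask for sparsity only along a subsequence and in the limit.
The upper bounds deliver it at every step, together with agreement with all
past data. Within the precision of the next statement, the two requirements
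have the same price.

\begin{corollary}[The optimal loss and the two thresholds]\label{cor}\mbox{}
\begin{enumerate}
\item For all $1\le s\le K<L$,
\[
\frac1{3s}\le\frac{\Gamma_\infty}{1+R/K}\le Cs^5\lambda^4,\qquad
\frac13\le\frac{\Gamma_0}{1+L/K^2}\le Cs^7\lambda^6 .
\]
\item Fix $s$ and $\kappa\in(0,1)$, let $K=\lceil L^\kappa\rceil$, and let
$L\to\infty$. Then
\[
\Gamma_\infty=L^{\max\{0,\,s-(s+1)\kappa\}+o(1)},\qquad
\Gamma_0=L^{\max\{0,\,1-2\kappa\}+o(1)} .
\]
Moreover, $\Gamma_\infty\to1$ if $\kappa>s/(s+1)$, and $\Gamma_0\to1$ if
$\kappa>1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Thm.~\ref{thm:lower}, $1+R/K\le2+(R-1)/K\le3s\Gamma_\infty$ and
$1+L/K^2\le2+(L-K)/K^2\le3\Gamma_0$. By Thm.~\ref{thm:upper},
$\Gamma_\infty\le C(1+\Delta)$ and $\Gamma_0\le C(1+\Delta_0)$. This proves
the first item. In the second, $R\sim(L/K)^s$, which gives the exponents.
Above the respective thresholds, $\Delta\to0$ and $\Delta_0\to0$, while both
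optimal losses are at least $1$.
\end{proof}

\section{Scope of the Results}\label{sec:scope}

\subsection{Larger sparsity levels}

If $s\ge\ln L$ and $K\le e^{-3}L$, then $R\ge L^3$, and
Thm.~\ref{thm:lower} gives $\Gamma_\infty\ge L$. From logarithmic sparsity on,
a dimension-free guarantee therefore requires a constant fraction of all the
coordinates. For the values $L=1024$, $s=100$, $K=200$ used in the
over-estimation experiment of \cite{SKTM}, the theorem gives
$\Gamma_\infty>10^{66}$. In contrast, $\Gamma_0\le4L$ always holds: a learner
that outputs a point of $V\cap X_n$ pays at most $4$ per round, and pays only
when $\dim X_n$ drops. These are worst-case statements, and they do not
conflict with the good performance observed in \cite{SKTM} on Gaussian data.

\subsection{Unknown norm}

Knowing that $\norm{\ba_*}\le1$ saves only a constant factor. Let $G$ be either
bound of Thm.~\ref{thm:upper}, with $\norm{\ba_*}^2$ replaced by $1$, and let
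$\ba_*\in\Sigma_s$ have any norm. Put
$r_n\coloneqq\min\{\norm\bv:\bv\in\Sigma_s\cap X_n\}\le\norm{\ba_*}$. Begin
with radius $\varrho=0$ and output $\bm0$. Whenever $r_n>\varrho$, set
$\varrho\coloneqq2r_n$ and restart Alg.~\ref{algo}, rescaled to the ball of
radius $\varrho$. Within one run, the rounds with $r_{n+1}\le\varrho$ cost at
most $G\varrho^2$ in total. A round that ends the run costs at most
$(\varrho+r_{n+1})^2$, which is at most the square of the next radius. The
radii at least double and never exceed $2\norm{\ba_*}$. The total loss is thus
at most $\frac{16}3(G+1)\norm{\ba_*}^2$.

\subsection{Randomized learners}

Determinism is essential in Thm.~\ref{thm:lower}. Order the $s$-sets, and
output the minimum-norm point of $M_T\cap\Ball\cap X_n$ for the first $T$ for
which this set is nonempty. As long as $T$ does not change,
\[
d^2(\ba_n,S_n)\le\norm{\ba_{n+1}-\ba_n}^2\le\norm{\ba_{n+1}}^2-\norm{\ba_n}^2 ,
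\]
and the round in which it changes costs at most $4$. Each $T$ that is used
therefore costs at most $5$. Hence $\Gamma_\infty\le5\binom Ls$, so for fixed
$K=s$ the order of $\Gamma_\infty$ is exactly $L^s$.

Now let the order be uniformly random and let the stream be fixed in advance.
The $j$-th set is used only if it outlives all its predecessors, which has
probability at most $1/j$. The expected loss is then at most
$5\bigl(1+\ln\binom Ls\bigr)$. Against streams that do not react to the
estimates, a random choice of support achieves what no deterministic
thresholding rule can.

\section{Conclusions}

The hypothesis on the orbit in \cite{SKTM} cannot be removed, while keeping a
dimension-free loss bound and sparse cluster points, by any deterministic
modification of the algorithm unless $K$ grows as a power of $L$. For fixed
$s$, the critical power is $s/(s+1)$ under bounded noise and $1/2$ without
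noise. Above it, the constant of the convex theory is recovered
asymptotically. We have not determined the exact powers of $s$ and $\ln L$,
nor the order of $\Gamma_\omega$ for very small positive $\omega$. We also do
not know whether the upper bounds can be attained at a cost per step
comparable to that of APGT.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix $\gamma\in(0,1]$. The \textit{candidates} are the $\binom Ls$ unit vectors
$\one_T/\sqrt s$ with $|T|=s$. For a $K$-set $J$, put
$\bu_J\coloneqq(1-\gamma)\one+\gamma\one_J$, and define
\begin{align*}
H&\coloneqq\{\ba:\ s\le\sqrt s\,\one^\top\ba\le s+\gamma(s-1)\},\\
H_J&\coloneqq\{\ba:\ (1-\gamma)s\le\sqrt s\,\bu_J^\top\ba\le s-\gamma\}.
\end{align*}
Every candidate lies in $H$. Since
$\bu_J^\top\one_T=(1-\gamma)s+\gamma|T\cap J|$, the hyperslab $H_J$ excludes
exactly the $\binom Ks$ candidates with $T\subset J$. Let
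\[
\rho\coloneqq\frac\gamma{\sqrt s\,\norm{\bu_J}}
=\frac{\gamma}{\sqrt{s\,(K+(1-\gamma)^2(L-K))}} .
\]
As $\gamma$ varies, $\rho$ takes every value in $(0,1/\sqrt{sK}]$. Both $H$ and
$H_J$ have width at most $(s-1)\rho$, because $\norm{\bu_J}\le\sqrt L$.

Let $0<\eta<\rho/(2\sqrt L)$, and suppose that $d(\ba,H)\le\eta$ and
$d(\ba,M_J)\le\eta$. Then
\[
\bu_J^\top\ba=\one^\top\ba-\gamma(\one-\one_J)^\top\ba
\ge\sqrt s-2\sqrt L\,\eta .
\]
Since $\norm{\bu_J}\ge1$, it follows that
\begin{equation}\label{eq:cutcost}
d(\ba,H_J)\ge\rho-2\sqrt L\,\eta .
\end{equation}

Let $\omega\ge(s-1)\rho$, and fix a learner admitted in the definition of
$\Gamma_\omega$. Consider streams made of copies of $H$ and of at most
$\lceil R\rceil-1$ terms of the form $H_J$. They are all consistent, since
$(\lceil R\rceil-1)\binom Ks<\binom Ls$. We may assume that the learner has
finite loss on each of them.

We build one such stream inductively, starting from the empty prefix. Take a
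finite prefix with fewer than $\lceil R\rceil-1$ terms $H_J$, and continue it
by $H$ forever. On this stream $d(\ba_n,H)\to0$, because the loss is finite.
Asymptotic sparsity then gives a time $n$ beyond the prefix and a $K$-set $J$
with $d(\ba_n,H)\le\eta$ and $d(\ba_n,M_J)\le\eta$. Replace $S_n$ by $H_J$, and
end the new prefix there. The estimates up to and including $\ba_n$ are
unchanged, so \eqref{eq:cutcost} applies to round $n$.

After $\lceil R\rceil-1$ repetitions, continue by $H$ forever. The loss is at
least $(R-1)(\rho-2\sqrt L\eta)^2$. Letting $\eta\to0$ gives
\[
\Gamma_\omega\ge(R-1)\rho^2\qquad\text{whenever }
0<\rho\le1/\sqrt{sK}\text{ and }(s-1)\rho\le\omega .
\]
Items~\ref{it:slab} and~\ref{it:thin} follow.

For item~\ref{it:plane}, run the construction with $1$ in place of $s$ and with
$\gamma=1$. Its candidates belong to $V$ and its hyperslabs are hyperplanes. It
gives $\Gamma_\omega\ge(L/K-1)/K$. Finally, $\ba_0$ is at distance at least $1$
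from one of the two hyperplanes on which the first coordinate equals $1$ or
$-1$. Repeating that hyperplane gives $\Gamma_\omega\ge1$. \qed

\section{Proof of Theorem~\ref{thm:center}}\label{app:center}

In this appendix, all hyperslabs meet $\Ball$, so $d_S\coloneqq d(\cdot,S)$
takes values in $[0,2]$ on $\Ball$. For two measures $\mu,\nu$, define
\[
D_\mu(\nu)\coloneqq\norm{\bar\nu-\bar\mu}^2
+\sup_S\bigl(\nu(d_S^2)-43\,\mu(d_S^2)\bigr)_+ ,
\]
where the supremum is over all such hyperslabs and
$(\cdot)_+=\max\{0,\cdot\}$. This is a nonnegative convex function of $\nu$.

\subsection{Two lemmas}

The first lemma combines Maurey's sampling argument \cite{Pis} with a bound of
the ``optimistic rate'' type \cite{SST}. Sparsity allows a short direct proof.

\begin{lemma}\label{lem:sample}
Let $1\le k\le L$, and let $\hat\mu$ be the empirical measure of $k$
independent samples from $\mu$. Then
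$\expect D_\mu(\hat\mu)\le C_1s\lambda^2/k$, for an absolute constant
$C_1\ge1$.
\end{lemma}

\begin{proof}
The first term of $D_\mu(\hat\mu)$ has expectation at most $1/k$. For the
second, note that every fixed set $G$ satisfies
\begin{equation}\label{eq:mgf}
\expect e^{k(\hat\mu(G)-2\mu(G))}
=\bigl(1+(e-1)\mu(G)\bigr)^ke^{-2k\mu(G)}\le1 .
\end{equation}

On $\Ball$ we can write $d_S(\bv)=d(\bu^\top\bv,I)$, with $\norm\bu=1$ and a
closed interval $I\subset[-1,1]$. Let $t$ range over the numbers $2^{-j}$ with
$0\le j\le\lceil\log_4k\rceil$; there are at most $C\lambda$ of them. Round the
entries of $\bu$ toward zero to multiples of $t/(8\sqrt s)$, and the endpoints
of $I$ toward zero to multiples of $t/8$. Since $\norm\bv_1\le\sqrt s$ on $V$,
the resulting function $\tilde d$ differs from $d_S$ by at most $t/4$ on $V$.
Hence, as subsets of $V$,
\[
\{d_S>t\}\subset\{\tilde d>3t/4\}\subset\{d_S>t/2\}.
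\]
Let $\mathcal G_t$ be the family of the middle sets, as $S$ varies. The rounded
vector is $t/(8\sqrt s)$ times an integer vector $\bm z$ with
$\norm{\bm z}_1\le\norm{\bm z}^2\le64s/t^2$. Therefore
\[
|\mathcal G_t|\le(2L+1)^{64s/t^2}(17/t)^2 .
\]
Put $Z_t\coloneqq\max_{G\in\mathcal G_t}(\hat\mu(G)-2\mu(G))_+$. By
\eqref{eq:mgf} and Jensen's inequality,
\[
\expect Z_t\le\frac{\ln(1+|\mathcal G_t|)}k\le\frac{Cs\lambda}{kt^2} .
\]
Also, $\hat\mu(d_S>t)\le2\mu(d_S>t/2)+Z_t$ for every $S$.

Every $f\in[0,2]$ satisfies
\[
f^2\le\frac1k+4\sum_{t<f}t^2,\qquad \sum_{t<2f}t^2\le\frac{16}3f^2 .
\]
Consequently, for all $S$ at once,
\[
\hat\mu(d_S^2)\le\frac1k+4\sum_tt^2\bigl(2\mu(d_S>t/2)+Z_t\bigr)
\le43\,\mu(d_S^2)+\frac1k+4\sum_tt^2Z_t .
\]
The last two terms have expectation at most $Cs\lambda^2/k$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Suppose that $D_\mu(\nu)\le z$, where $z\ge1/L$. Let $S$ be a hyperslab, and
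let $\ell\ge\min\{1,Ld_S^2\}$ be a function with $\nu(\ell)\le A\mu(\ell)$.
Then
\[
d(\bar\nu,S)\le d(\bar\mu,S)+\sqrt{\bigl(2Az+14\sqrt{Az}\bigr)\mu(\ell)} .
\]
\end{lemma}

\begin{proof}
Write $p=\mu(\ell)$. On $V$ we have $d_S^2\le4\ell$ and
$d_S^2\le\ell\cdot(d_S^2+1/L)$. Convexity of $d_S$ and the Cauchy--Schwarz
inequality give
\[
d^2(\bar\nu,S)\le\nu(d_S)^2\le\nu(\ell)\,\nu(d_S^2+1/L)\le Ap\,(172p+2z).
\]
The excess $\delta\coloneqq(d(\bar\nu,S)-d(\bar\mu,S))_+$ is also at most
$\norm{\bar\nu-\bar\mu}\le\sqrt z$. Hence
\[
\delta^2\le2Azp+\min\{z,172Ap^2\}\le\bigl(2Az+\sqrt{172Az}\bigr)p .\qedhere
\]
\end{proof}

Both functions $\ell_S$ of Thm.~\ref{thm:center} satisfy the pointwise
condition of Lemma~\ref{lem:transfer}. In each case below we choose
$k\in\{1,\dots,L\}$ and use
\begin{equation}\label{eq:z}
z\coloneqq3C_1s\lambda^2/k\ \ge\ 1/L .
\end{equation}

\subsection{Hyperslabs}

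The empirical measure can be far larger than $\mu$ on individual atoms. We
therefore hide the sample in a random $K$-set and pass to the posterior
distribution. A similar planting device appears in the proof of the spread
lemma in \cite{MNSZ}.

Let $k\coloneqq\lceil K/(2s^2)\rceil$. Then $ks\le K$. This is clear for $k=1$,
and for $k\ge2$ it follows from $k\le2(k-1)<K/s^2$. Draw $\bv_1,\dots,\bv_k$
independently from $\mu$, and put
\[
U\coloneqq\bigcup_{j\ge1}\supp(\bv_j),\qquad
U'\coloneqq\bigcup_{j\ge2}\supp(\bv_j),\qquad r\coloneqq|U'|\le(k-1)s .
\]
Let $\mathsf J$ be a uniformly random $K$-set containing $U$, and let $P$ be
its unconditional law. Let $Q$ be the unconditional law of a uniformly random
$K$-set containing $U'$. We claim that, for every atom $\bv$ and every $K$-set
$J$,
\begin{equation}\label{eq:plant}
\prob\{\mathsf J=J\mid\bv_1=\bv\}\le eR\,Q(J).
\end{equation}

First, $r/(K-r-i)\le1/s$ for $0\le i\le s-1$. This is trivial for $k=1$. For
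$k\ge2$ it follows from
\[
(s+1)r+i\le(k-1)(s^2+2s-1)\le2s^2(k-1)<K .
\]
Since $r\le|U|\le r+s\le K$, we obtain
\[
\frac{\binom{L-r}{K-r}}{\binom{L-|U|}{K-|U|}}
=\prod_{i=0}^{|U|-r-1}\frac{L-r-i}{K-r-i}
\le\prod_{i=0}^{s-1}\frac{L-i}{K-r-i}
=R\prod_{i=0}^{s-1}\Bigl(1+\frac r{K-r-i}\Bigr)\le eR .
\]
So, for a fixed sample, the probability of selecting $J$ as a superset of $U$
is at most $eR$ times the probability of selecting it as a superset of $U'$.
Averaging over $\bv_2,\dots,\bv_k$ proves \eqref{eq:plant}.

For $P(J)>0$, let $\nu_J$ be the conditional law of $\bv_1$ given
$\mathsf J=J$. Its atoms are atoms of $\mu$ that lie in $M_J$. Bayes' rule and
\eqref{eq:plant} give
\[
\nu_J\le eR\,\frac{Q(J)}{P(J)}\,\mu,\qquad\text{and}\qquad
\expect\frac{Q(\mathsf J)}{P(\mathsf J)}\le1 .
\]
The construction is symmetric in the samples, so
$\nu_J=\expect[\hat\mu\mid\mathsf J=J]$. Convexity of $D_\mu$ and
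Lemma~\ref{lem:sample} then give $\expect D_\mu(\nu_{\mathsf J})\le z/3$. By
Markov's inequality, applied twice, some $J$ satisfies both
\[
\nu_J\le3eR\,\mu\qquad\text{and}\qquad D_\mu(\nu_J)\le z .
\]
Take $\ba\coloneqq\bar\nu_J\in M_J$. Lemma~\ref{lem:transfer} applies to every
$S$ with $A=3eR$, and $Az\le Cs^3\lambda^2R/K=Cx$. This proves
Thm.~\ref{thm:center}.\ref{it:cslab}.

\subsection{Hyperplanes}

Here the empirical measure itself will do, after a small part of $\mu$ has been
discarded. The reason is that hyperplanes can then cut off only few sets of
small weight. We count these sets by the contraction argument of Karger and
Stein \cite{KS}. Its extensions to linear codes and matroids, including the
removal of a small exceptional part, are developed in \cite{KPS,Qua}. We prove
the form that we need.

Let
\[
k\coloneqq\lfloor K/s\rfloor\ge K/(2s),\qquad
\eta\coloneqq\min\{1/2,x_0^{1/3}\},\qquad\theta\coloneqq\eta/L .
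\]

\begin{enumerate}
\item \textit{Discarding a small part.} Choose a nonempty affine subspace $F$
that maximizes $\mu(F)-\theta\dim F$; this expression takes finitely many
values. Comparison with $\Real^L$ gives $\mu(F)\ge1-\eta$. Let $\sigma$ be
$\mu$ conditioned on $F$. For an affine subspace $E\subset F$, put
$c(E)\coloneqq\dim F-\dim E$, with $\dim\emptyset=-1$. Then
\begin{equation}\label{eq:codim}
\sigma(F\setminus E)\ge\theta\,c(E).
\end{equation}
For nonempty $E$ this follows from the choice of $F$. For $E=\emptyset$ it
follows from $\theta(L+1)\le1$.

\item \textit{Counting cuts.} A \textit{cut} is a nonempty set $G$ consisting
of all the atoms of $\sigma$ outside some hyperplane $S$. By \eqref{eq:codim}
with $E=F\cap S$, every cut has $\sigma(G)\ge\theta$. We claim that, for each
integer $j\ge1$,
\begin{equation}\label{eq:count}
\bigl|\{\text{cuts }G:\ \sigma(G)\le j\theta\}\bigr|
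\le\bigl((L+1)(L^s+1)\bigr)^j .
\end{equation}

Start from $E=\emptyset$. While $c(E)>j$, draw an atom from $\sigma$
conditioned on $F\setminus E$, and replace $E$ by the affine hull of $E$ and
this atom. Each draw lowers $c(E)$ by one. Fix a cut $G$ with
$\sigma(G)\le j\theta$. By \eqref{eq:codim}, a draw made when $c(E)=c$ falls in
$G$ with probability at most $j/c$. So all draws avoid $G$ with probability at
least
\[
\prod_{c=j+1}^{\dim F+1}\Bigl(1-\frac jc\Bigr)\ge(L+1)^{-j};
\]
the product is either empty or equal to $1/\binom{\dim F+1}j$.

Suppose that all draws avoid $G$, and let $E'$ be the affine hull of the atoms
of $\sigma$ that are not in $G$. Since $E'\subset S$, the cut $G$ is exactly
the set of atoms outside $E'$. Moreover, the final $E$ satisfies
$E\subset E'\subset F$ and $c(E)\le j$. Thus $E'$ is the affine hull of $E$ and
at most $j$ further atoms. One outcome of the process therefore avoids at most
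$(L^s+1)^j$ cuts. Summing the avoidance probabilities over $G$ proves
\eqref{eq:count}.

\item \textit{Sampling.} Let $\nu$ be the empirical measure of $k$ independent
samples from $\sigma$, and put
$b\coloneqq\ln(8(L+1)(L^s+1))\le Cs\lambda$. By \eqref{eq:mgf},
\eqref{eq:count} and a union bound, the following holds with probability at
least $1-\sum_{j\ge1}8^{-j}=6/7$:
\[
\nu(G)\le2\sigma(G)+jb/k\quad
\text{for all $j\ge1$ and all cuts with }\sigma(G)\le j\theta .
\]
By Lemma~\ref{lem:sample}, $D_\sigma(\nu)\le z$ with probability at least
$2/3$. Fix a sample with both properties, and put $\ba\coloneqq\bar\nu$. This
vector has at most $ks\le K$ nonzero entries.

For a cut $G$, take $j=\lceil\sigma(G)/\theta\rceil\le2\sigma(G)/\theta$. It
follows that every hyperplane $S$ satisfies
\[
\nu(\ell_S)\le A\,\sigma(\ell_S),\qquad
A\coloneqq2+\frac{2b}{k\theta}\le\frac{Cs\lambda L}{k\eta};
\]
both sides vanish if $S$ contains all the atoms of $\sigma$. By \eqref{eq:z},
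$Az\le Cx_0/\eta\le C(x_0+x_0^{2/3})$. Write $p\coloneqq\mu(\ell_S)$, so that
$\sigma(\ell_S)\le2p$. Lemma~\ref{lem:transfer}, applied to $\sigma$ and $\nu$,
gives
\begin{equation}\label{eq:tosigma}
d(\ba,S)\le d(\bar\sigma,S)+\sqrt{C(x_0+x_0^{1/3})\,p}.
\end{equation}

\item \textit{Returning to $\mu$.} Let $g$ be a signed distance to $S$. It is
affine, vanishes on $S$, and satisfies $|g|\le2$ on $\Ball$. With $\chi_F$
denoting the indicator function of $F$,
\[
|g(\bar\sigma)-g(\bar\mu)|
=\Bigl|\frac{1-\mu(F)}{\mu(F)}\,\mu(g\chi_F)-\mu\bigl(g(1-\chi_F)\bigr)\Bigr|
\le4\eta p+2\min\{\eta,p\}\le6\sqrt{\eta p}.
\]
Since $\eta\le x_0^{1/3}$, this and \eqref{eq:tosigma} prove
Thm.~\ref{thm:center}.\ref{it:cplane}. \qed
\end{enumerate}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We treat the two versions together. The atoms of $\mu_n$ lie in the convex set
$\Ball\cap X_n$, so $\ba_n\in\Sigma_K\cap\Ball\cap X_n$. Every $S_n$ meets
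$\Ball$, and in the noiseless version $\mu_n$ has at most $\binom Ls\le L^s$
atoms. Hence \eqref{eq:center} applies to $\mu_n$ and $S_n$.

\begin{enumerate}
\item \textit{The range of the potential.} We have
\begin{equation}\label{eq:range}
0\le\Phi_n\le\norm{\ba_*}^2+\beta h .
\end{equation}
The lower bound holds because the penalties and the relative entropy
$\sum_w\pi_w\ln(|\W|\pi_w)$ are nonnegative. For the upper bound, choose
$T\supset\supp(\ba_*)$ and, in the general version, a net point within
$L^{-1/2}$ of $\ba_*$. Put all the weight on this index $w$ and take
$\bv_w=\ba_*$. Its penalty is at most $s$.

\item \textit{Optimality conditions.} Fix $n$, let $(\pi_w,\bv_w)$ be the
chosen minimizer in \eqref{eq:Phi}, and write $\mm\coloneqq\bar\mu_n$ and
$\ell\coloneqq\ell_{S_n}$. Every alive index has $\pi_w>0$, because $t\ln t$
has slope $-\infty$ at $0$. Define the convex functions
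\[
\psi_w(\bv)\coloneqq2\mm^\top\bv+\beta\phi_{w,n}(\bv).
\]
Optimality in the weights says that $\psi_w(\bv_w)+\beta\ln(|\W|\pi_w)$ is the
same for all alive $w$. Averaging with the weights $\pi_w$ identifies the
value:
\begin{equation}\label{eq:kkt}
\psi_w(\bv_w)+\beta\ln(|\W|\pi_w)=\Phi_n+\norm\mm^2 .
\end{equation}
The gradient of the objective with respect to $\bv_w$ is
$\pi_w\nabla\psi_w(\bv_w)$. Hence $\nabla\psi_w(\bv_w)^\top(\bv-\bv_w)\ge0$ for
all $\bv\in Y_{w,n}$, and $\bv_w$ minimizes $\psi_w$ on this set. We deduce
that every $\bv\in Y_{w,n+1}$ satisfies
\begin{equation}\label{eq:gain}
2\mm^\top\bv+\beta\phi_{w,n+1}(\bv)\ge\psi_w(\bv_w)+\beta\ell(\bv_w).
\end{equation}
In the general version the left side is $\psi_w(\bv)$, which is at least
$\psi_w(\bv_w)+\beta L\norm{\bv-\bv_w}^2$, and $\bv\in S_n$. In the noiseless
version, $\phi_{w,n+1}\ge\phi_{w,n}$ always holds. If $\bv_w\notin S_n$, then
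$M_T\cap X_{n+1}$ is a nonempty proper affine subspace of $M_T\cap X_n$, and so
$\phi_{w,n+1}\ge\phi_{w,n}+1$. This proves \eqref{eq:gain}.

\item \textit{The increase of the potential.} Let $(\pi'_w,\bv'_w)$ be the
minimizer at time $n+1$, with mean $\mm'\in X_{n+1}\subset S_n$. An index alive
at time $n+1$ is alive at time $n$. Use
$\norm{\mm'}^2=\norm{\mm'-\mm}^2-\norm\mm^2+2\mm^\top\mm'$, then
\eqref{eq:gain}, and then \eqref{eq:kkt}:
\begin{align*}
\Phi_{n+1}
&\ge\norm{\mm'-\mm}^2-\norm\mm^2
+\sum_w\pi'_w\bigl[\psi_w(\bv_w)+\beta\ell(\bv_w)+\beta\ln(|\W|\pi'_w)\bigr]\\
&=\Phi_n+\norm{\mm'-\mm}^2
+\beta\sum_w\pi'_w\Bigl[\ell(\bv_w)+\ln\frac{\pi'_w}{\pi_w}\Bigr].
\end{align*}
By Jensen's inequality, the last sum is at least $-\ln\mu_n(e^{-\ell})$. This
is at least $\mu_n(\ell)/2$, because $e^{-t}\le1-t/2$ on $[0,1]$. Therefore
\begin{equation}\label{eq:increase}
\Phi_{n+1}-\Phi_n\ge d^2(\bar\mu_n,S_n)+\frac\beta2\,\mu_n(\ell_{S_n}).
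\end{equation}

\item \textit{Summation.} Put $\Lambda_1\coloneqq\sum_nd^2(\bar\mu_n,S_n)$ and
$\Lambda_2\coloneqq\sum_n\mu_n(\ell_{S_n})$. By \eqref{eq:range} and
\eqref{eq:increase}, $\Lambda_1+\beta\Lambda_2/2\le\norm{\ba_*}^2+\beta h$.
Apply \eqref{eq:center}, the triangle inequality for square-summable sequences,
and the Cauchy--Schwarz inequality:
\begin{align*}
\sum_nd^2(\ba_n,S_n)
&\le\bigl(\sqrt{\Lambda_1}+\sqrt{\tau\Lambda_2}\bigr)^2
\le\Bigl(1+\frac{2\tau}\beta\Bigr)\bigl(\norm{\ba_*}^2+\beta h\bigr)\\
&\le\norm{\ba_*}^2+2\sqrt{2\tau h}+2\tau h .
\end{align*}
The last step uses $\norm{\ba_*}\le1$ and $\beta=\sqrt{2\tau/h}$.

In both versions $h\le Cs\lambda$. In the general version
$\Delta=x(s\lambda)^2$, so $\tau h\le C(\Delta+\Delta^{1/2})$. In the noiseless
version $\Delta_0=x_0(s\lambda)^3$, so
$\tau h\le C(\Delta_0+\Delta_0^{1/3})$. Substitution gives the two bounds of
the theorem. \qed
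\end{enumerate}

\end{document}
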